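\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[utf8]{inputenc}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assm}{Assumption}
\def\X{{\cal X}}
\def\Hc{{\cal H}}
\def\F{{\cal F}}
\def\W{{\cal W}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\er{\mathrm{er}}
\def\eps{\varepsilon}
\newcommand{\at}[1]{\langle #1\rangle}

\title{Optimal Sample Complexity of PAC Learning from $\beta$-Mixing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study PAC learning of a class of VC dimension $d$ when the examples form a stationary $\beta$-mixing process. For every rate of mixing, we determine the minimax sample complexity in the realizable and agnostic cases, up to universal constant factors on the sample size, the accuracy $\eps$ and the failure probability $\delta$. It is a sum of two terms. The first is the i.i.d.\ sample complexity times a factor that depends only on $\eps$ and the rate. The second depends only on $\delta$ and the rate. This improves on the bounds given by the independent block method of Yu (1994), in which the cost of confidence is multiplicative. For geometric mixing, with $L=\log(1/\delta)$, the two complexities are $(d+L)\log(1/\eps)/\eps+L\log L$ and $(d+L)/\eps^2+L\log L$. The optimal learners do not need to know the rate.
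\end{abstract}

\section{Introduction}

We study binary classification in the PAC model when the training examples are consecutive values of one stationary process. Data of this kind come from time series and from trajectories of dynamical systems. The usual substitute for independence is then a bound on the $\beta$-mixing coefficients \citep{Meir,KV,MR}.

For independent examples, the sample complexity is known up to constant factors, both in the agnostic case \citep{Tal} and in the realizable case \citep{Han}. Under $\beta$-mixing, \citet{ND} showed that uniform laws of large numbers persist, and \citet{Yu} obtained rates by comparing the sample with independent blocks. That comparison must succeed for all blocks at once, so it multiplies the sample size by a factor that grows with the dimension, the accuracy and the confidence. Sharper tools are available for limit theorems \citep{DMR,Rio98}, for a single function \citep{MPR}, for expected suprema under bracketing conditions \citep{DM}, and for the square loss \citep{ZTPM}. As far as we know, the number of examples that PAC learning actually requires has not been determined, even for geometric mixing. We determine it for all rates.

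Section~\ref{sec:back} recalls the model and describes two learners. Section~\ref{sec:main} states that they are optimal (Theorem~\ref{thm:main}) and works out the classical rates (Corollary~\ref{cor:rates}). The proof occupies Section~\ref{sec:proof}, with two lemmas postponed to the appendices. Section~\ref{sec:concl} lists some remaining questions.

\section{PAC learning and related background}\label{sec:back}

Let $\X$ be a standard Borel space and $\Hc$ a class of measurable functions from $\X$ to $\{0,1\}$.
\begin{assm}\label{as:vc}
The class $\Hc$ is countable\footnote{Countability only serves to avoid questions of measurability.} and has VC dimension $d$, with $2\le d<\infty$.
\end{assm}
A learner receives examples $Z_t=(X_t,Y_t)$, $1\le t\le n$, with a common unknown law $\mu$. It returns a classifier $\hat h$, which may be random and need not belong to $\Hc$. Writing $\er(h)=\mu\{(x,y):h(x)\ne y\}$, the goal is
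\begin{equation}\label{eq:goal}
\P\Big(\er(\hat h)\le\inf_{h\in\Hc}\er(h)+\eps\Big)\ge1-\delta .
\end{equation}
In the \emph{realizable} case some $h^*\in\Hc$ has $\er(h^*)=0$. In the \emph{agnostic} case $\mu$ is arbitrary. We write $L=\log(1/\delta)$, and $c,C$ denote positive universal constants that may change from line to line. With independent examples, the sample sizes needed for \eqref{eq:goal} are of order $(d+L)/\eps$ and $(d+L)/\eps^2$ respectively.

The losses $(x,y)\mapsto 1\{h(x)\ne y\}$ form a class of VC dimension $d$. We shall use three standard facts, the first two of which concern any countable class $\F$ of $\{0,1\}$-valued functions of VC dimension at most $d$, with $d\ge1$ \citep{Hau,BLM}. We write $\nu(f)=\int f\,d\nu$, and $\|\nu\|$ for the total mass of $|\nu|$.
\begin{itemize}
\item[(F1)] For every finite measure $\nu$ and $a\in(0,1]$, $\F$ has an $a\|\nu\|$-net in $L^1(\nu)$ of log-cardinality at most $Cd\log(e/a)$.
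\item[(F2)] For i.i.d.\ $Z_t$, $\E\sup_{f\in\F}|\sum_{t\le n}(f(Z_t)-\mu(f))|\le C\sqrt{dn}$.
\item[(F3)] Suppose that each of $S_1,\dots,S_N$ has variance at most $s^2$ and is a sum of independent centered terms bounded by $q$. Then $\E\max_i|S_i|\le C(s\sqrt{\log 2N}+q\log 2N)$.
\end{itemize}

Our two learners are known procedures, with gaps inserted between the pieces of data that they use.

\emph{Majority-of-three} \citep{AHLZ,RZ} cuts the sample into five consecutive parts of length $\lfloor n/5\rfloor$. On each of the first, third and fifth parts, it selects by an arbitrary fixed rule a member of $\Hc$ that is consistent with that part. It returns the majority vote of the three.

\emph{Median-of-means minimization} \citep{LLM} takes $M=\lceil10^5(d+L)\rceil$ and cuts the sample into $2M$ consecutive blocks of length $\lfloor n/2M\rfloor$. It returns an $h\in\Hc$ that minimizes the median of the empirical errors on the $M$ odd blocks.

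\section{Main results}\label{sec:main}

For random elements $U$ and $W$, let $\beta(U,W)\in[0,1]$ be the total variation distance between their joint law and the product of their laws. The mixing coefficients of a finite or infinite sequence are
\[
\beta_k=\sup_s\beta\big((Z_t)_{t\le s},(Z_t)_{t\ge s+k}\big),\qquad k\ge1 .
\]
A \emph{profile} is a nonincreasing sequence $(b(k))_{k\ge0}$ with $b(0)=1$ that tends to $0$.
\begin{assm}\label{as:mix}
The process $(Z_t)_{t\in\Z}$ is stationary, and $\beta_k\le b(k)$ for all $k\ge1$.
\end{assm}
Let $n_{\rm ag}(\eps,\delta)$ be the least $n$ for which some learner achieves \eqref{eq:goal} on all processes satisfying Assumption~\ref{as:mix}. The learner may know $\Hc$, $b$, $\eps$ and $\delta$. Define $n_{\rm re}(\eps,\delta)$ in the same way for realizable processes. The answer involves three functions of the profile, all nonincreasing on $(0,1)$:
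\[
\tau(u)=\min\{k:b(k)\le u\},\qquad
V(u)=\sum_{k=0}^{\tau(u)-1}b(k),\qquad
B(\delta)=\sum_{1\le i\le\log(1/\delta)}\tau\big(\delta^{1/i}\big).
\]

\begin{thm}\label{thm:main}
There is a universal constant $c\in(0,1)$ such that, with $C=1/c$, the following holds for every class satisfying Assumption~\ref{as:vc}, every profile $b$, and all $\eps,\delta\in(0,c^2)$:
\begin{align}
c\left[\frac{d+L}{\eps}\,\tau(C\eps)+B(C\delta)\right]&\le n_{\rm re}(\eps,\delta)\le C\left[\frac{d+L}{\eps}\,\tau(c\eps)+B(c\delta)\right],\label{eq:re}\\
c\left[\frac{d+L}{\eps^2}\,V(C\eps)+B(C\delta)\right]&\le n_{\rm ag}(\eps,\delta)\le C\left[\frac{d+L}{\eps^2}\,V(c\eps)+B(c\delta)\right].\label{eq:ag}
\end{align}
The upper bounds are achieved by majority-of-three and by median-of-means minimization respectively.
\end{thm}

No regularity or summability of $b$ is required, and neither learner uses $b$. The first term shows that dependence at a level well below $\eps$ does not slow learning down, however large $d$ is. The second term is a waiting time that involves neither the class nor the accuracy.

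The constants inside $\tau$, $V$ and $B$ can matter when $b$ is very slow or very irregular. For the classical profiles they are absorbed.

\begin{cor}\label{cor:rates}
Let $T\ge1$. For the profiles below, up to factors that depend only on $\kappa$ or $r$,
\[
n_{\rm re}\asymp T\big[(d+L)A_{\rm re}+B_0\big],\qquad n_{\rm ag}\asymp T\big[(d+L)A_{\rm ag}+B_0\big].
\]
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{ll|ccc}
b(k)&&A_{\rm re}&A_{\rm ag}&B_0\\\hline
e^{-(k/T)^\kappa}&\kappa>1&\eps^{-1}\log^{1/\kappa}(1/\eps)&\eps^{-2}&L\\
&\kappa=1&\eps^{-1}\log(1/\eps)&\eps^{-2}&L\log L\\
&0<\kappa<1&\eps^{-1}\log^{1/\kappa}(1/\eps)&\eps^{-2}&L^{1/\kappa}\\\hline
\min\{1,(T/k)^r\}&r>1&\eps^{-1-1/r}&\eps^{-2}&\delta^{-1/r}\\
&r=1&\eps^{-2}&\eps^{-2}\log(1/\eps)&\delta^{-1}\\
&0<r<1&\eps^{-1-1/r}&\eps^{-1-1/r}&\delta^{-1/r}
\end{array}
\]
\end{cor}
Indeed, $\tau(u)$ equals $\lceil T\log^{1/\kappa}(1/u)\rceil$ or $\lceil Tu^{-1/r}\rceil$. Thus $B(\delta)$ is of order $T\sum_{i\le L}(L/i)^{1/\kappa}$ or $T\sum_{i\le L}\delta^{-1/(ir)}$, and $V$ is obtained by direct summation. Notice that for $r<1$ realizability brings no gain at all.

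\begin{remark}
Let $m$ be the i.i.d.\ sample complexity. The independent block method \citep{Yu,KV,MR} needs $m$ blocks at a spacing $q$ with $mb(q)\lesssim\delta$, hence about $m\,\tau(\delta/m)$ examples. In the agnostic case with $T=1$ and $r>1$, this is
\[
\Big(\frac{d+L}{\eps^2}\Big)^{1+1/r}\delta^{-1/r},\qquad\text{whereas the true order is}\qquad\frac{d+L}{\eps^2}+\delta^{-1/r}.
\]
For geometric mixing the method gives $m\log(m/\delta)$. The inequality of \citet{MPR}, which holds under the weaker condition of geometric $\alpha$-mixing, controls the empirical mean of one function once $n\gtrsim L/\eps^2+(L/\eps)\log n\log\log n$. For learning a whole class, the correct additive term is $L\log L$, with no factor $1/\eps$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof has three parts. We first establish two general results on mixing sequences: a coupling with independent blocks that is allowed to fail on a tenth of the blocks, and a maximal inequality without logarithmic loss. We then analyze the two learners. Finally we construct processes that match the upper bounds.

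It is convenient to have a dyadic form of $B$. For $J\ge0$ put $\Sigma_J=\sum_{j=0}^J2^{-j}\tau(e^{-2^j})$. For $\delta\le1/e$,
\begin{equation}\label{eq:B}
B(\delta)\le L2^{-J}\tau(\delta)+2L\Sigma_J\ \text{ for all }J,\qquad
B(\delta)\ge\max\{\tau(\delta),\,L\Sigma_J/3\}\ \text{ if }2^J\le L.
\end{equation}
For the first inequality, bound the terms with $i\le L2^{-J}$ by $\tau(\delta)$, and those with $L2^{-j}<i\le L2^{1-j}$ by $\tau(e^{-2^j})$. For the second, the terms with $L2^{-j-1}<i\le L2^{-j}$ are at least $\tau(e^{-2^j})$, and $(x/2,x]$ contains at least $x/3$ integers when $x\ge1$.

\subsection{Coupling and maximal inequality for mixing sequences}

\begin{lemma}[\citealp{Ber,Gol}; see \citealp{Rio17}, Lemma 5.1 and Theorem 5.1]\label{lem:berbee}
Let $U$ and $W=(W_1,\dots,W_m)$ take values in standard Borel spaces. From $(U,W)$ and an independent uniform variable, one can construct $W'$ that has the law of $W$, is independent of $U$, and satisfies for every $j$
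\[
\P\big((W_j,\dots,W_m)\ne(W'_j,\dots,W'_m)\big)=\beta\big(U,(W_j,\dots,W_m)\big).
\]
\end{lemma}
Repeated use of the case $m=1$ gives the usual \emph{sequential coupling}: if $\beta((W_1,\dots,W_{j-1}),W_j)\le u$ for all $j$, there are independent $W_j'$, distributed as the $W_j$, with $\P(W'_j\ne W_j)\le u$. Every coupling below uses fresh auxiliary randomness.

The next lemma rests on a Cantor-like arrangement of gaps. Such arrangements were used by \citet{MPR}, and combined with Berbee's coupling by \citet{BMY}, to bound Laplace transforms.

\begin{lemma}\label{lem:blocks}
Let Assumption~\ref{as:mix} hold and $\delta\le1/e$. Let $W_1,\dots,W_M$ be the odd blocks among $2M$ consecutive blocks of length $\ell$. Suppose that
\[
M\ge10^4L,\qquad b(\ell)\le10^{-3},\qquad M\ell\ge2\cdot10^5\,B(\delta/1600).
\]
Then there are independent $W'_1,\dots,W'_M$, distributed as the $W_j$, such that $\P(\#\{j:W'_j\ne W_j\}>M/10)\le\delta$.
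\end{lemma}

\begin{proof}
The sequence $(W_j)$ has $k$th mixing coefficient at most $b(k\ell)$. Let $\delta'=\delta/1600$, let $G\in[50L,100L)$ be a power of two, and let $m=\lfloor0.99M/G\rfloor$. Take a complete binary tree with $G$ leaves. For $h\ge1$ put $u_h=\max\{e^{-2^{h+2}},\delta'\}$, and call a node of height $h\ge1$ \emph{high} if $e^{-2^{h+2}}<\delta'$. High nodes have $2^h>L/4$, so there are at most $8G/L\le800$ of them.

From left to right, assign $m$ consecutive $W_j$ to each leaf. Between the two subtrees of a node of height $h$, skip $\lceil\tau(u_h)/\ell\rceil-1$ of the $W_j$. The $\beta$ coefficient between the data of these subtrees is then at most $u_h$. By \eqref{eq:B} with $J=\lfloor\log_2\log(1/\delta')\rfloor$, the number of skipped blocks is at most
\[
\frac1\ell\sum_{h=1}^{\log_2G}G2^{-h}\tau(u_h)\le\frac{800\tau(\delta')+4G\Sigma_J}{\ell}\le\frac{2000B(\delta')}{\ell}\le\frac M{100}.
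\]
So the arrangement fits, and the leaves hold $Gm\ge0.98M$ blocks. For the other blocks, draw $W'_j$ independently of everything.

Now work down from the root. At a node of height $h$, use Lemma~\ref{lem:berbee} to replace the data of the right subtree by a copy independent of the data of the left subtree. This alters the data with probability at most $u_h$. Continue separately in the two subtrees. At a leaf, apply the sequential coupling to its $m$ blocks. The resulting blocks are independent and have the required laws.

For a node that is not high, let $D$ be $1/m$ times the number of blocks altered by the operations at and below it. Let $\varphi_h\ge1$ be the largest value of $\E e^D$ at height $h$. At a leaf, $D\in[0,1]$ has mean at most $10^{-3}$, so $\log\varphi_0\le0.002$. At height $h\ge1$ we always have $D\le2^h$. If the operation at the node alters nothing, $D$ is the sum of the two variables of its children, which are independent. Hence
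\[
\varphi_h\le\varphi_{h-1}^2+e^{2^h}e^{-2^{h+2}}\le\varphi_{h-1}^2\big(1+e^{-3\cdot2^h}\big),
\qquad
2^{-h}\log\varphi_h\le0.002+\sum_{i\ge1}2^{-i}e^{-3\cdot2^i}\le0.005.
\]
The variables $D$ of the maximal nodes that are not high are independent. Their sum therefore exceeds $G/20$ with probability at most $e^{-0.045G}\le\delta/2$. With probability at least $1-800\delta'=1-\delta/2$, no high node alters anything. Outside these two failures, at most $0.02M+0.05M$ blocks differ.
\end{proof}

\begin{lemma}\label{lem:max}
Let $Z_1,\dots,Z_n$ have common law $\mu$ and mixing coefficients $\beta_k$; stationarity is not required. Let $\F$ be as in (F1), and $v=1+\sum_{k=1}^{n-1}\beta_k$. Then
\begin{equation}\label{eq:max}
\E\sup_{f\in\F}\Big|\sum_{t=1}^n\big(f(Z_t)-\mu(f)\big)\Big|\le C\sqrt{dnv}.
\end{equation}
If $\beta_k\le b(k)$ for all $k$, the left side is also at most $C\sqrt{dnV(u)}+nu$ for every $u\in(0,1)$.
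\end{lemma}
\begin{proof}
Inequality \eqref{eq:max} is proved in Appendix~\ref{app:max}. For the second claim, cut the sample into blocks of length $\tau(u)$, the last one possibly shorter. Apply the sequential coupling to the odd blocks, and separately to the even blocks. In expectation at most $nu$ points change. Each of the two new sequences has $k$th coefficient at most $b(k)1\{k<\tau(u)\}$, so \eqref{eq:max} applies to it with $v\le V(u)$.
\end{proof}

\begin{remark}
\citet{Rio98} proved a functional central limit theorem for such classes when $\sum_k\beta_k<\infty$. Inequality \eqref{eq:max} holds for all $n$ and $d$, with no remainder term. Together with Markov's inequality, Lemma~\ref{lem:max} shows that for fixed $\delta$ plain empirical risk minimization already matches \eqref{eq:ag}.
\end{remark}

\subsection{Proof of the upper bounds}

Throughout, $M=\lceil10^5(d+L)\rceil$, the constant $c$ of the theorem is small enough, and $n$ is at least the integer part of the right side of \eqref{eq:ag} or \eqref{eq:re}.

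\paragraph{Controlling the medians.}
We follow the argument of \citet{LM} and \citet{LLM} for independent blocks; see \citet{LO} for an earlier use of medians of means with mixing data. Let $\ell=\lfloor n/2M\rfloor$ and $u=\eps/200$, and let $\F$ be the loss class. With the constant of Lemma~\ref{lem:max}, the size of $n$ ensures that
\[
\zeta:=C\sqrt{V(u)/\ell}+u\le\eps/100 .
\]
Since $V(u)\ge10^{-3}\tau(10^{-3})$, it also ensures that Lemma~\ref{lem:blocks} applies with $\delta/2$ in place of $\delta$.

Let $\Delta_j(f)$ be the mean of $f$ on $W'_j$, minus $\mu(f)$. Any concatenation of the independent blocks $W'_j$ has coefficients at most $b(k)$. As $d\le M$, Lemma~\ref{lem:max} gives
\[
\E|\Delta_j(f)|\le\zeta,\qquad\E\sup_f\Big|\sum_{j\in I}\Delta_j(f)\Big|\le M\zeta\quad\text{for every }I\subseteq\{1,\dots,M\}.
\]
Hence $\E\sup_f\sum_j\sigma_j\Delta_j(f)\le2M\zeta$ for independent uniform signs $\sigma_j$. Put $\Psi=\sup_f\sum_j\min\{1,2|\Delta_j(f)|/\eps\}$. Symmetrization and contraction yield
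\[
\E\Psi\le\frac2\eps M\zeta+\frac4\eps\,2M\zeta\le\frac M{10}.
\]
Changing one block changes $\Psi$ by at most $1$, so McDiarmid's inequality gives $\P(\Psi>M/5)\le e^{-M/50}\le\delta/2$.

With probability at least $1-\delta$, therefore, every $f\in\F$ deviates from $\mu(f)$ by $\eps/2$ or more on at most $3M/10$ of the observed blocks $W_j$. All medians are then within $\eps/2$ of the true errors, and their minimizer has excess error at most $\eps$.

\paragraph{Controlling the majority vote.}
We use the following result on independent samples.
\begin{lemma}[\citealp{RZ}, Proposition 2.2]\label{lem:rz}
Let $P$ be a law on $\X$ and ${\cal C}$ a class of subsets of $\X$ of VC dimension $d\ge1$. Let $A$ map each sample $S\in\X^m$ to a set $A(S)\in{\cal C}$ that contains no point of $S$. For independent $S,S'\sim P^m$ and every integer $k\ge1$,
\[
\E\,P\big(A(S)\cap A(S')\big)^k\le\big(62400\,(d+k)/m\big)^k.
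\]
\end{lemma}
Let $P$ be the law of $X_1$, and ${\cal C}=\{\{h\ne h^*\}:h\in\Hc\}$. This class contains $\emptyset$ and has VC dimension $d$. For the analysis only, set
\[
n'=\lfloor n/5\rfloor,\qquad\ell=\lfloor n'/2M\rfloor,\qquad r=\lceil10^7/\eps\rceil,\qquad q=\tau\big(1/(100r)\big).
\]
The size of $n$ ensures that $\ell\ge rq$, that $b(n')\le\delta/8$, and that Lemma~\ref{lem:blocks} applies inside each part with $\delta/12$ in place of $\delta$. By the sequential coupling, we may treat the three training parts as independent at a cost $\delta/4$ in probability.

Fix one part and apply Lemma~\ref{lem:blocks} to it. From each $W'_j$ take $r$ inputs at spacing $q$, and couple them sequentially with a vector $\xi_j\sim P^r$. The $\xi_j$ are independent. These $M$ couplings fail independently, each with probability at most $rb(q)\le1/100$. Let $\hat I$ be the set of $j$ for which $\xi_j$ equals the corresponding inputs of $W_j$. By Hoeffding's inequality,
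\begin{equation}\label{eq:clean}
\P(|\hat I|<M/2)\le\delta/12+e^{-M/100}.
\end{equation}
If $|\hat I|\ge M/2$, let $E\in{\cal C}$ be the error set of the classifier trained on this part. Otherwise let $E=\emptyset$. Define $p(x_1,\dots,x_M)=\P(x_1,\dots,x_M\in E)$.

For a fixed $I$ with $|I|\ge M/2$, let $E_I=E$ if $\hat I=I$, and $E_I=\emptyset$ otherwise. Define $p_I$ from $E_I$ as above, so that $p=\sum_Ip_I$. By consistency, $E_I$ avoids the i.i.d.\ sample $S_I=(\xi_j)_{j\in I}$, which has at least $Mr/2$ points. The conditional law of $E_I$ given $S_I$ can be realized by an independent random seed, so $E_I$ is a mixture of maps $A(S_I)$ as in Lemma~\ref{lem:rz}. For each such map, Fubini's theorem identifies the left side in that lemma, for $k=M$, with the squared $L^2(P^M)$ norm of $\P(x_1,\dots,x_M\in A(S_I))$. By the triangle inequality and $d\le M$,
\[
\|p\|_{L^2(P^M)}^2\le4^M(249600/r)^M\le(\eps/10)^M.
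\]
If $E'$ and $p'$ come from another part, independence gives $\E\,P(E\cap E')^M=\int pp'\,dP^M\le(\eps/10)^M$. Thus $\P(P(E\cap E')>\eps/3)\le0.3^M$.

The vote errs only where two of the three classifiers err. With \eqref{eq:clean}, its error exceeds $\eps$ with probability at most $\delta/4+3(\delta/12+e^{-M/100})+3\cdot0.3^M\le\delta$.

\subsection{Proof of the lower bounds}

Fix points $x_0,\dots,x_{d-1}$ shattered by $\Hc$, and a learner that achieves \eqref{eq:goal} with $n$ examples in the case under consideration.

\paragraph{Burst processes.}
Take $u>0$ and finitely many integer \emph{types} $i\ge0$ with $u_i=2^iu\le1/2$. Put $\ell_i=\tau(u_i)$ and $p_i=u_i/4$. Each slot $(s,i)$, $s\in\Z$, is occupied independently with probability $p_i/\ell_i$. An occupied slot covers the times $s,\dots,s+\ell_i-1$ and carries one independent example, whose law depends on $i$. Let $Z_t$ be the example of the slot covering $t$, ties going to the largest type and then to the latest slot. If $t$ is not covered, let $Z_t=(x_0,0)$.

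This process is stationary. The sequences $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ share only the slots with $s\le0$ and $s+\ell_i>k$. Redrawing these slots for the second sequence makes it independent of the first, and changes nothing if they are all empty in both draws. Since $\ell_i>k$ means $u_i<b(k)$,
\[
\beta_k\le2\sum_{i:\,\ell_i>k}p_i=\frac12\sum_{i:\,u_i<b(k)}u_i\le b(k).
\]
Also $\sum_ip_i\le1/4$, so $Z_t$ comes from type $i$ with probability at least $\frac34(1-e^{-p_i})\ge p_i/2$.

\paragraph{The term that depends on $\eps$.}
Let $m\in\{1,d-1\}$ and draw $\theta\in\{0,1\}^m$ uniformly. Each occupied slot carries an input $x_j$ with $j$ uniform in $\{1,\dots,m\}$. Let $\phi$ be the fraction of these $j$ with $\hat h(x_j)\ne\theta_j$. The sample is a function of at most $n+\ell_i$ slots of each type $i$. In both cases we shall check that, for a suitable $\Lambda$,
\begin{equation}\label{eq:assouad}
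\er(\hat h)-\inf_{\Hc}\er\ge16\eps\phi\qquad\text{and}\qquad\E\phi\ge\tfrac14e^{-\Lambda/m}.
\end{equation}
For $m=1$ this forces $\delta\ge e^{-\Lambda}/4$. For $m=d-1$ it forces $1/16+\delta\ge e^{-\Lambda/m}/4$. For small $\delta$ we get $\Lambda\ge\max\{L-\log4,(d-1)\log2\}\ge(d+L)/8$.

In the realizable case, use the single type $i=0$ with $u=128\eps$, and give $x_j$ the label $\theta_j$. The first part of \eqref{eq:assouad} holds because $p_0/2=16\eps$. No relevant slot carries $x_j$ with probability at least $(1-p_0/(\ell_0m))^{n+\ell_0}$, and the learner then errs at $x_j$ with probability $1/2$. So \eqref{eq:assouad} holds with $\Lambda=64\eps n/\ell_0+64\eps$. For small $\eps$, this gives $n\ge c(d+L)\tau(128\eps)/\eps$.

In the agnostic case, take $u=256\eps$ and all types with $u_i\le1/2$. If $b(k)>u$, the largest $u_i$ strictly below $b(k)$ is at least $b(k)/4$. Therefore
\[
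S:=\sum_ip_i\ell_i=\frac14\sum_{k\ge0}\ \sum_{i:\,u_i<b(k)}u_i\ge\frac{V(u)}{16}.
\]
In a slot of type $i$, give $x_j$ the label $\theta_j$ with probability $1/2+\gamma_i$, where $\gamma_i=16\eps\ell_i/S\le16\eps/p_i\le1/4$. The class contains a Bayes classifier, so the excess error is at least $\phi\sum_i(p_i/2)\,2\gamma_i=16\eps\phi$. Flipping one $\theta_j$ changes the law of the relevant slots by a Kullback--Leibler divergence of at most
\[
\frac1m\sum_i(n+\ell_i)\frac{p_i}{\ell_i}\,16\gamma_i^2\le\frac\Lambda m,\qquad\Lambda=\frac{4096\,\eps^2n}{S}+64\eps .
\]
The two error probabilities of any test between laws at divergence $K$ sum to at least $e^{-K}/2$ \citep[Lemma 2.6]{Tsy}. This proves \eqref{eq:assouad}, and $n\ge c(d+L)V(256\eps)/\eps^2$ follows.

\paragraph{The term that depends only on $\delta$.}
Let $(R_t)$ be a stationary $\{0,1\}$-valued process with coefficients at most $b(k)$ and $\P(R_0=1)\le1/2$. Let $\theta$ be a uniform bit. Put $Z_t=(x_1,0)$ if $R_t=1$, and $Z_t=(x_0,\theta)$ otherwise. For each $\theta$ this process is realizable. If $R_1=\dots=R_n=1$, the learner errs at $x_0$ with probability $1/2$, and its error is then at least $1/2$. Consequently
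\begin{equation}\label{eq:run}
\P(R_1=\dots=R_n=1)\le2\delta .
\end{equation}
So we need processes whose long runs are as likely as the profile permits. The following one is constructed in Appendix~\ref{app:runs}.

\begin{lemma}\label{lem:runs}
There is a universal $C_1$ with the following property. For every profile $b$ and integer $J\ge0$, there is a stationary $\{0,1\}$-valued process with coefficients at most $b(k)$ such that $\P(R_0=1)\le1/2$ and, for all $n\ge1$,
\[
\P(R_1=\dots=R_n=1)\ge\exp\big(-C_1(2^J+n/\Sigma_J)\big).
\]
\end{lemma}

\paragraph{End of the proof.}
Since $\delta$ is small, there is $J\ge0$ with $L/(8C_1)<2^J\le L/(4C_1)$, and $\sqrt\delta>2\delta$. Lemma~\ref{lem:runs} and \eqref{eq:run} then give $n>L\Sigma_J/(4C_1)$.

Next, let $R_t$ indicate that $t$ is covered in the burst process with the single type $u_0=64\delta$. If $n\le\ell_0/2$, each of at least $\ell_0/2$ slots would cover all of $1,\dots,n$ if occupied. The run would then have probability at least $1-e^{-8\delta}>2\delta$. Hence $n>\tau(64\delta)/2$.

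By \eqref{eq:B}, $B(64\delta)\le8C_1\tau(64\delta)+2L\Sigma_J\le Cn$. This bound also applies to agnostic learners, since they must succeed on realizable processes. Averaging it with the bounds that depend on $\eps$ gives the left sides of \eqref{eq:re} and \eqref{eq:ag}. \qed

\section{Conclusion and Future Work}\label{sec:concl}

Theorem~\ref{thm:main} gives the price of $\beta$-mixing in PAC learning for every profile. The i.i.d.\ sample size is multiplied by $\tau(\eps)$ in the realizable case and by $V(\eps)$ in the agnostic case, and a waiting time $B(\delta)$ is added. Lemma~\ref{lem:blocks} does not refer to classification. It can be applied to any procedure for independent blocks that tolerates a tenth of them being corrupted.

Our agnostic learner depends on $\delta$ through its number of blocks, and we have not determined what is lost when one learner must serve all confidence levels. It would also be interesting to interpolate between \eqref{eq:re} and \eqref{eq:ag} when the best error in the class is small. Finally, our couplings are specific to $\beta$-mixing, and the corresponding question for $\alpha$-mixing calls for other tools.

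\appendix

\section{Proof of Lemma~\ref{lem:max}}\label{app:max}

We prove \eqref{eq:max} by chaining. As in \citet{DMR}, the block length varies along the chain. As in \citet{Vie} and \citet{Rio98}, variances are controlled by one measure of mass of order $v$. Here the couplings are nested, so that the points altered at each step come in independent groups and can be controlled uniformly over the class.

We may assume that $n=2^K$. Indeed, appending independent variables of law $\mu$ does not change $v$ and, by Jensen's inequality, does not decrease the left side. We may also assume $dv<n$, as the bound is trivial otherwise. Write $A=\sqrt{dnv}$.

\paragraph{Nested couplings.}
We build sequences $Z^{(0)}=Z,Z^{(1)},\dots,Z^{(K)}$. The sequence $Z^{(k)}$ consists of $2^k$ independent blocks of length $n2^{-k}$, each with the law of the corresponding block of $Z$. To obtain $Z^{(k+1)}$, apply Lemma~\ref{lem:berbee} in each block $I$, with $U$ its left half and $W$ its right half. Define a random measure by
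\[
\nu_I(g)=\sum_{t\in I}\big(g(Z^{(k)}_t)+g(Z^{(k+1)}_t)\big)\,1\{Z^{(k)}_t\ne Z^{(k+1)}_t\}.
\]
For fixed $k$ the $\nu_I$ are independent, $\|\nu_I\|\le n2^{-k}$, and $\E\|\nu_I\|\le2\sum_{j\ge1}\beta_j\le2v$. With $S_k(g)=\sum_t(g(Z_t^{(k)})-\mu(g))$, we have
\begin{equation}\label{eq:step}
|S_k(g)-S_{k+1}(g)|\le\sum_{I\text{ of level }k}\nu_I(|g|).
\end{equation}
Let $k_0=\lceil\log_2\sqrt{dn/v}\,\rceil\in\{0,\dots,K\}$, so that $2^{k_0}v\le2A$ and $dn2^{-k_0}\le A$. By \eqref{eq:step}, $\E\sup_f|S_0(f)-S_{k_0}(f)|\le4A$. For $0\le r\le\bar r=K-k_0$, put $T_r=S_{k_0+r}$ and $q_r=n2^{-k_0-r}$. Then $dq_r\le2^{-r}A$, and it remains to bound $\E\sup_f|T_0(f)|$.

\paragraph{The chain.}
Let $\mu_{st}$ be the law of $(Z_s,Z_t)$. Define the measures
\[
\Gamma(g)=\mu(g)+\frac2n\sum_{s<t}\int g(z)\,|\mu_{st}-\mu\otimes\mu|(dz,dz'),\qquad
Q_r=2^{-k_0-r}\sum_{I\text{ of level }k_0+r}\E\nu_I\quad(r<\bar r).
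\]
Their masses are at most $4v$ and $2v$. Covariances between different blocks vanish, so $\mathrm{Var}\,T_r(g)\le n\Gamma(|g|)$ whenever $|g|\le1$. The measure $Q=\Gamma+\sum_r2^{-r}Q_r$ has mass at most $8v$.

By (F1), there are maps $\pi_r:\F\to\F$ with at most $e^{Cd(r+1)}$ values such that $Q(|f-\pi_rf|)\le8^{1-r}v$. Set $\pi_{-1}f=0$. Telescoping gives
\begin{equation}\label{eq:chain}
T_0(f)=\sum_{r=0}^{\bar r}T_r(\pi_rf-\pi_{r-1}f)+\sum_{r=0}^{\bar r-1}(T_r-T_{r+1})(f-\pi_rf)+T_{\bar r}(f-\pi_{\bar r}f).
\end{equation}
The sequence $Z^{(K)}$ is i.i.d., so by (F2) the last term contributes at most $C\sqrt{dn}\le CA$. For the first sum, (F3) applied to the independent blocks gives
\[
\E\sup_f|T_r(\pi_rf-\pi_{r-1}f)|\le C\sqrt{nv8^{-r}d(r+1)}+Cq_rd(r+1)\le C(r+1)2^{-r}A.
\]

\paragraph{The altered points.}
Fix $r<\bar r$, let $I$ range over level $k_0+r$, and put $\nu=\sum_I\nu_I$. Let ${\cal G}$ be the set of functions $g=|f-f'|$, with $f,f'\in\F$, such that $Q(g)\le8^{1-r}v$. By \eqref{eq:step}, the $r$th term of the second sum in \eqref{eq:chain} is at most $U=\sup_{g\in{\cal G}}\nu(g)$ in absolute value. For $g\in{\cal G}$,
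\[
\E\nu(g)=2^{k_0+r}Q_r(g)\le2^{k_0+2r}Q(g)\le16\cdot2^{-r}A,\qquad\text{while}\qquad\E\|\nu\|\le4\cdot2^rA.
\]
Condition on the $\nu_I$. By (F1) applied to $f$ and $f'$, the class ${\cal G}$ contains a $4^{-r}\|\nu\|$-net in $L^1(\nu)$ of log-cardinality at most $Cd(r+1)$. Moreover $\sum_I\nu_I(g)^2\le q_rU$ on ${\cal G}$. Symmetrization and the sub-Gaussian maximal inequality on this net give
\begin{align*}
\E U&\le16\cdot2^{-r}A+2\,\E\sup_{g\in{\cal G}}\sum_I\sigma_I\nu_I(g)\\
&\le16\cdot2^{-r}A+2\cdot4^{-r}\E\|\nu\|+C\sqrt{d(r+1)q_r\,\E U}.
\end{align*}
Solving this inequality yields $\E U\le C(r+1)2^{-r}A$. Summing over $r$ in \eqref{eq:chain} proves \eqref{eq:max}. \qed

\section{Proof of Lemma~\ref{lem:runs}}\label{app:runs}

We switch on random intervals of several lengths. On its own, a long interval would create dependence across its whole length. We therefore cut it into cells and add inclusion--exclusion terms, which cancel its effect as soon as one cell is unobserved. Some of these terms are negative, and the scales are chosen so that shorter intervals compensate for them.

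\paragraph{Choice of the scales.}
For $0\le j\le J$, let $t_j$ be the largest power of $4$ not exceeding $\tau(e^{-2^j})$, and let $z_j=2^{-j}t_j$. Call $j$ \emph{new} if $j=0$ or $t_j>t_{j-1}$. Then $\Sigma_J\le8\sum_{j\text{ new}}z_j$. Scan the new indices in increasing order, starting from an empty list and $y=0$:
\begin{itemize}
\item if $z_j>2y$, replace the list by $(j)$ and set $y=z_j$;
\item if $2^{-j/2}y\le z_j\le2y$, append $j$ and add $z_j/128$ to $y$;
\item otherwise do nothing.
\end{itemize}
Each case preserves the property that, after index $j$, the sum of the scanned $z_i$ is at most $(128+\sum_{i\le j}2^{-i/2})y$. Let $j_0<\dots<j_p$ be the final list and $y_0<\dots<y_p$ the corresponding values of $y$. Then $\Sigma_J\le1056\,y_p$, and $y_k\le2y_{k-1}$.

Write $t=t_{j_0}$, and let $K$ be a large universal constant. Define
\[
\lambda_k=\frac{Kt}{y_k},\qquad a_k=\Big\lceil\frac{2^{j_k}y_k}{t}\Big\rceil,\qquad w_k=\lambda_ka_k,\qquad\text{and for }k\ge1,\quad s_k=\frac{t_{j_k}}{4t},\quad v_k=\lambda_{k-1}s_k.
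\]
The $s_k$ are positive integers that grow by a factor of at least $4$, and $1=a_0<\dots<a_p$. We have $v_k=\frac K42^{j_k}z_{j_k}/y_{k-1}$ and $(\lambda_{k-1}-\lambda_k)a_k=w_kz_{j_k}/(128y_{k-1})$. The rule for appending an index therefore gives
\begin{align}
&K2^{j_k}\le w_k\le2K2^{j_k},&&a_k\le2\cdot4^{j_k},&&a_k/s_k\le16\cdot2^{j_k/2},\label{eq:p1}\\
&\tfrac K42^{j_k/2}\le v_k\le K2^{j_k},&&v_{k+1}\ge2v_k,&&(\lambda_{k-1}-\lambda_k)a_k\le v_k/16.\label{eq:p2}
\end{align}

\paragraph{Windows and cells.}
A \emph{window} of level $k$ is any interval of $\Z$ of length $a_k$. Its \emph{cost} is $w_k$ and its \emph{rate} is $\rho_k=2e^{-w_k}$. For $k\ge1$, cut each window into \emph{cells} of length $s_k$, the last cell absorbing the remainder. A window of level $0$, or of level $k\ge1$ and length less than $2s_k$, is a single cell. Cells of level $k\ge1$ are thus shorter than $2s_k$.

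Put $v_0=0$. Every interval of length $a$ can be partitioned into windows of level at most $k$ with
\begin{equation}\label{eq:tile}
\text{total cost}\le\lambda_ka+v_k/8.
\end{equation}
This is clear for $k=0$. For $k\ge1$, use $\lfloor a/a_k\rfloor$ windows of level $k$ and treat the remainder by induction. By \eqref{eq:p2}, the excess over $\lambda_ka$ is at most $(\lambda_{k-1}-\lambda_k)a_k+v_{k-1}/8\le v_k/8$.

Let $I$ be a window of level $k$ with several cells, and let $A$ be obtained from $I$ by deleting $m\ge1$ cells. Then $A$ consists of at most $2m$ intervals. By \eqref{eq:tile} we can fix a partition $D(I,A)$ of $A$ into windows of lower levels, of total cost at most
\[
\lambda_{k-1}(a_k-ms_k)+2m\,v_{k-1}/8\le w_k+v_k/16-mv_k+mv_k/8\le w_k-mv_k/2.
\]
Summing over all such $A$,
\begin{equation}\label{eq:eta}
\rho_k\sum_Ae^{\mathrm{cost}(D(I,A))}\le\eta_k:=2\sum_{m\ge1}\big(a_ke^{-v_k/2}\big)^m.
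\end{equation}
Let $m_k$ be the number of cells in a window of level $k$, and $\omega_k=a_k\rho_k2^{m_k}$. The $j_k$ are distinct nonnegative integers. By \eqref{eq:p1} and \eqref{eq:p2}, we can therefore fix a universal $K$ such that
\begin{equation}\label{eq:K}
\sum_{k\ge1}a_k\eta_k\le\frac14,\qquad\sum_{k'\ge k}\omega_{k'}\le\frac1{20}e^{-2^{j_k}}\quad\text{for all }k\ge0.
\end{equation}
We write $\rho_I$ and $\eta_I$ for the values at the level of $I$.

\paragraph{A signed product.}
Consider finitely supported signed measures on finite sets. Let $\at A$ be the unit mass at $A$, and extend $\at A*\at{A'}=\at{A\cup A'}$ bilinearly. This product is commutative and associative, and $\|\nu*\nu'\|\le\|\nu\|\|\nu'\|$. All products of measures below refer to it. For a window $I$, put
\[
\nu_I=\prod_{Q\text{ cell of }I}\big(\at Q-\at\emptyset\big)=\at I+\chi_I,\qquad\chi_I=\sum_A(-1)^{m(A)}\at A,
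\]
where $A$ ranges over the sets obtained by deleting $m(A)\ge1$ cells. The measure $\nu_I$ has total mass $0$. Hence $\at I*\chi_I=-\at I$, and
\begin{equation}\label{eq:factor}
\big((1-\rho_I)\at\emptyset+\rho_I\at I\big)*\big(\at\emptyset+\rho_I\chi_I\big)=(1-\rho_I)\big(\at\emptyset+\rho_I\nu_I\big).
\end{equation}
Call a finite family $\W$ of windows \emph{closed} if it contains every window included in one of its members. Put
\[
P_\W=\prod_{I\in\W}\big(\at\emptyset+\rho_I\nu_I\big).
\]
We claim that, for closed $\W$, $P_\W$ is a probability measure, and that for every $D\subseteq\W$
\begin{equation}\label{eq:insert}
P_\W\Big\{A:A\supseteq\bigcup_{I\in D}I\Big\}\ge e^{-\mathrm{cost}(D)}.
\end{equation}

\paragraph{Positivity.}
The proof of the claim follows the induction of the local lemma \citep{EL}. We lift everything to measures on subsets of $\W$. Let $\Pi_\emptyset$ be the law of the random subset that contains each $I$ independently with probability $\rho_I$. For a set $F\subseteq\W$ of windows with several cells, put
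\[
\Pi_F=\Pi_\emptyset*\prod_{I\in F}\Big(\at\emptyset+\rho_I\sum_A(-1)^{m(A)}\at{D(I,A)}\Big).
\]
We show by induction on $|F|$ that
\begin{equation}\label{eq:ind}
\Pi_F\ge0,\qquad\Pi_F*\at D\le e^{\mathrm{cost}(D)}\,\Pi_F\quad\text{for all }D\subseteq\W.
\end{equation}
If \eqref{eq:ind} holds for $F'$, and $I\notin F'$ has several cells, then \eqref{eq:eta} gives
\begin{equation}\label{eq:sandwich}
(1-\eta_I)\Pi_{F'}\le\Pi_{F'\cup\{I\}}\le(1+\eta_I)\Pi_{F'}.
\end{equation}
Assume \eqref{eq:ind} for all proper subsets of $F$. Then $\Pi_F\ge0$, either by \eqref{eq:sandwich} or because $F=\emptyset$. Multiplication by a unit mass preserves inequalities, so it suffices to treat $D=\{I_0\}$. Let $F_0$ consist of the members of $F$ that do not strictly contain $I_0$. No partition $D(I,A)$ with $I\in F_0$ uses $I_0$. Under $\Pi_{F_0}$, the presence of $I_0$ is thus an independent Bernoulli coordinate, and $\Pi_{F_0}*\at{\{I_0\}}\le\Pi_{F_0}/\rho_{I_0}$. Applying \eqref{eq:sandwich} to the members of $F\setminus F_0$ one at a time,
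\[
\Pi_F*\at{\{I_0\}}\le\frac1{\rho_{I_0}}\Big(\prod_{I\in F\setminus F_0}\frac{1+\eta_I}{1-\eta_I}\Big)\Pi_F\le\frac2{\rho_{I_0}}\Pi_F=e^{\mathrm{cost}(I_0)}\,\Pi_F.
\]
Here we used $\sum_{I\in F\setminus F_0}\eta_I\le\sum_ka_k\eta_k\le1/4$ and $\frac43e^{1/4}<2$. This proves \eqref{eq:ind}.

Now let $F$ contain all windows of $\W$ with several cells, and map each subset of $\W$ to its union. This map respects $*$. For a single cell, $\at\emptyset+\rho_I\nu_I=(1-\rho_I)\at\emptyset+\rho_I\at I$. Together with \eqref{eq:factor}, this shows that the image of $\Pi_F$ is a positive multiple of $P_\W$. Since $P_\W$ has total mass $1$, it is a probability measure. Evaluating \eqref{eq:ind} on the event that all windows of $D$ are present gives \eqref{eq:insert}.

\paragraph{A stationary process.}
For finite $\Lambda\subset\Z$, the projection $A\mapsto A\cap\Lambda$ respects $*$. It sends $\nu_I$ to $0$ whenever some cell of $I$ misses $\Lambda$. So the projection of $P_\W$ is the same for all closed $\W$ that contain every window meeting $\Lambda$. These laws are consistent and invariant under translation. They define a stationary random subset of $\Z$, whose indicator we call $\tilde R$. For $\Lambda=\{0\}$ only windows with one cell contribute, so
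\begin{equation}\label{eq:marg}
\P(\tilde R_0=1)\le\sum_ka_k\rho_k\le e^{-2^{j_0}}/20.
\end{equation}
By \eqref{eq:tile}, \eqref{eq:p2} and \eqref{eq:insert},
\begin{equation}\label{eq:tilderun}
\P(\tilde R_0=\dots=\tilde R_{a-1}=1)\ge\exp(-\lambda_pa-K2^J).
\end{equation}

Let us bound the mixing coefficient $\tilde\beta_g$ of $\tilde R$. Take a finite $\Lambda$ disjoint from $\{1,\dots,g-1\}$, and $\W$ as above. Remove from $\W$ the windows that contain both $0$ and $g$. The remaining family $\W'$ is closed, and each of its windows meets at most one of $(-\infty,0]$ and $[g,\infty)$. The projection of $P_{\W'}$ is therefore a probability measure under which the two sides are independent.

A removed window has level $k\ge1$. If $g\ge4s_k$, one of its cells lies in $\{1,\dots,g-1\}$, and its factor projects to $\at\emptyset$. At most $a_k$ windows of level $k$ are removed, and each has $\|\nu_I\|\le2^{m_k}$. Hence the projections of $P_\W$ and $P_{\W'}$ differ in norm by at most $\exp(\sum_{k\ge1:\,4s_k>g}\omega_k)-1$. Total variation distance is half this norm, and a law within distance $\alpha$ of a product law has $\beta$ coefficient at most $3\alpha$. Since $\Lambda$ is arbitrary,
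\begin{equation}\label{eq:tildebeta}
\tilde\beta_g\le3\sum_{k\ge1:\,4s_k>g}\omega_k.
\end{equation}

\paragraph{Change of time.}
It remains to slow $\tilde R$ down by a factor of order $t$ while keeping stationarity. We use local minima of random labels as a clock, a device familiar from document fingerprinting \citep{SWA}. Let $(U_i)_{i\in\Z}$ be i.i.d.\ uniform variables independent of $\tilde R$, and $h=\lceil t/2\rceil$. Call $i$ a \emph{tick} if $U_i$ is the least of $U_{i-h+1},\dots,U_i$ or the least of $U_i,\dots,U_{i+h-1}$. Each time is a tick with probability at most $4/t$. Any $t$ consecutive times contain a tick, namely the one with the least label. For $g\ge t$, the ticks up to time $0$ are independent of the ticks after time $g$.

Let $N_0=0$, let $N_i-N_{i-1}$ indicate a tick at $i$, and put $R_i=\tilde R_{N_i}$. This process is stationary, because $\tilde R$ and the ticks are independent and stationary. Its marginal satisfies \eqref{eq:marg}. Let $\beta_g$ denote its coefficients.

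Suppose that $g\ge t$. Given the ticks, the pair $((\tilde R_i)_{i\le0},(\tilde R_{N_g+i})_{i\ge0})$ is within $\tilde\beta_{\lfloor g/t\rfloor}$ of a product law that does not depend on the ticks. The past of $R$ is a function of the first component and the ticks up to $0$. Its future from $g$ on is a function of the second component and the ticks after $g$. Hence, by \eqref{eq:tildebeta},
\[
\beta_g\le\tilde\beta_{\lfloor g/t\rfloor}\le3\sum_{k\ge1:\,t_{j_k}>g}\omega_k.
\]
If the sum is empty, $\beta_g=0$. Otherwise let $k$ be its first index. Then \eqref{eq:K} gives $\beta_g\le e^{-2^{j_k}}$, which is less than $b(g)$ because $g<\tau(e^{-2^{j_k}})$.

Suppose now that $g<t$. Replacing $R_1,\dots,R_{t-1}$ by zeros changes the process with probability at most $\E(N_{t-1}+1)\,\P(\tilde R_0=1)\le5\,\P(\tilde R_0=1)$. So
\[
\beta_g\le\beta_t+10\,\P(\tilde R_0=1)\le\tfrac{13}{20}e^{-2^{j_0}}<b(g).
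\]

Finally, $N_n\le8n/t$ with probability at least $1/2$. By \eqref{eq:tilderun} and $\lambda_p\le\lambda_0\le K2^J$,
\[
\P(R_1=\dots=R_n=1)\ge\tfrac12\exp\big(-\lambda_p(8n/t+1)-K2^J\big)\ge\tfrac12\exp\big(-8Kn/y_p-2K2^J\big).
\]
The lemma follows from $y_p\ge\Sigma_J/1056$. \qed

\begin{thebibliography}{99}
\small
\bibitem[Aden-Ali et~al.(2024)]{AHLZ} I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen and N.~Zhivotovskiy. Majority-of-three: the simplest optimal learner? \emph{COLT}, 2024.
\bibitem[Banna et~al.(2016)]{BMY} M.~Banna, F.~Merlev\`ede and P.~Youssef. Bernstein type inequality for a class of dependent random matrices. \emph{Random Matrices Theory Appl.}, 5, 2016.
\bibitem[Berbee(1979)]{Ber} H.~Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, 1979.
\bibitem[Boucheron et~al.(2013)]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
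\bibitem[Deb and Mukherjee(2024)]{DM} N.~Deb and D.~Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv preprint, 2024.
\bibitem[Doukhan et~al.(1995)]{DMR} P.~Doukhan, P.~Massart and E.~Rio. Invariance principles for absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 31, 1995.
\bibitem[Erd\H{o}s and Lov\'asz(1975)]{EL} P.~Erd\H{o}s and L.~Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 1975.
\bibitem[Goldstein(1979)]{Gol} S.~Goldstein. Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete}, 46, 1979.
\bibitem[Hanneke(2016)]{Han} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 17, 2016.
\bibitem[Haussler(1995)]{Hau} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.
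\bibitem[Karandikar and Vidyasagar(2002)]{KV} R.~L. Karandikar and M.~Vidyasagar. Rates of uniform convergence of empirical means with mixing processes. \emph{Statist. Probab. Lett.}, 58, 2002.
\bibitem[Lecu\'e et~al.(2020)]{LLM} G.~Lecu\'e, M.~Lerasle and T.~Mathieu. Robust classification via MOM minimization. \emph{Machine Learning}, 109, 2020.
\bibitem[Lerasle and Oliveira(2011)]{LO} M.~Lerasle and R.~I. Oliveira. Robust empirical mean estimators. arXiv:1112.3914, 2011.
\bibitem[Lugosi and Mendelson(2019)]{LM} G.~Lugosi and S.~Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields}, 175, 2019.
\bibitem[Meir(2000)]{Meir} R.~Meir. Nonparametric time series prediction through adaptive model selection. \emph{Machine Learning}, 39, 2000.
\bibitem[Merlev\`ede et~al.(2009)]{MPR} F.~Merlev\`ede, M.~Peligrad and E.~Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, 273--292, 2009.
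\bibitem[Mohri and Rostamizadeh(2008)]{MR} M.~Mohri and A.~Rostamizadeh. Rademacher complexity bounds for non-i.i.d.\ processes. \emph{NIPS}, 2008.
\bibitem[Nobel and Dembo(1993)]{ND} A.~Nobel and A.~Dembo. A note on uniform laws of averages for dependent processes. \emph{Statist. Probab. Lett.}, 17, 1993.
\bibitem[Rawal and Zhivotovskiy(2026)]{RZ} D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
\bibitem[Rio(1998)]{Rio98} E.~Rio. Processus empiriques absolument r\'eguliers et entropie universelle. \emph{Probab. Theory Related Fields}, 111, 1998.
\bibitem[Rio(2017)]{Rio17} E.~Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.
\bibitem[Schleimer et~al.(2003)]{SWA} S.~Schleimer, D.~Wilkerson and A.~Aiken. Winnowing: local algorithms for document fingerprinting. \emph{SIGMOD}, 2003.
\bibitem[Talagrand(1994)]{Tal} M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22, 1994.
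\bibitem[Tsybakov(2009)]{Tsy} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Viennet(1997)]{Vie} G.~Viennet. Inequalities for absolutely regular sequences: application to density estimation. \emph{Probab. Theory Related Fields}, 107, 1997.
\bibitem[Yu(1994)]{Yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Ziemann et~al.(2024)]{ZTPM} I.~Ziemann, S.~Tu, G.~J. Pappas and N.~Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. \emph{ICML}, 2024.
\end{thebibliography}

\end{document}
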